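# Sequential anomaly identification with sampling constraints under unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several data sources are monitored under a sampling budget, and each must be classified as regular or anomalous according to the class that contains its marginal density. We drop the usual independence assumption, require familywise error control under every dependence structure, and ask how much the observer can gain from a dependence that is not known in advance. We determine the exact range of the optimal expected stopping time, to first order as the error levels vanish. Independence is the slowest case. For atomless marginals and a budget of at least two sources per instant, the other end of the range is given by the same formula with the log-likelihood ratio replaced by its positive part. For a Gaussian shift of size $\epsilon$, dependence can thus reduce the time from order $\epsilon^{-2}$ to order $\epsilon^{-1}$, and no further. We also bound the gain through the maximal correlation and give necessary and sufficient conditions for it to vanish. Finally, with $M$ sources and budget $K$, selecting sources by independent coin tosses, which is optimal under independence, has a worst-case loss factor of exactly $(M/K)^{M-1}$.

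## I. Introduction

Sources that are monitored together are seldom independent. The sensors of a navigation system experience the same motion, the links of a network carry shares of the same traffic, and adjacent frequency bands suffer the same interference. An engineer may be able to describe the regular and anomalous behavior of each source while knowing little about their joint behavior, especially after a fault. When only some sources can be read at each instant, one must then decide both how often to read each source and which sources to read together.

For independent sources the problem is well understood. Song and Fellouris [3] obtained first-order optimal procedures under full sampling, and Liu and Song [4] developed a second-order theory. Tsopelakos and Fellouris [2] bounded the ratio of the expected number of observations to the expected stopping time, and showed that one Bernoulli draw per source suffices for optimality. Tsopelakos, Fellouris and Milenkovic [1] extended this theory to compact nonparametric classes of densities.

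Dependence has mainly been treated in two ways. The procedures of De and Baron [5] and Bartroff and Song [6] combine marginal statistics, so they tolerate arbitrary dependence but do not use it. Chaudhuri and Fellouris [7] work with a specified family of joint laws, and Yang and Xing [8] exploit Gaussian noise with known covariance. The closest work to ours is that of Saad, Blanchard and Verzelen [9] on best-arm identification with simultaneous queries and unknown covariance. For bounded rewards, they compare two arms with mean gap $\delta$ at a cost of $V/\delta^2+1/\delta$, up to constant and logarithmic factors, where $V$ is the variance of the difference. In estimation, the use of known marginals to exploit an unknown joint law was analyzed by Bickel, Ritov and Wellner [10].

Our question comes from [1]. The error control of its adaptive log-likelihood ratio test rests on one martingale per source and a union bound, and therefore holds under any dependence. Its lower bound does not. We ask how far below that bound a policy can go while remaining valid under every dependence structure.

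The answer is governed by the quantity
$$D^+(f,g):=\int f\,\log^+(f/g).$$
Observations of other sources, however many and however dependent, can raise the information per sample for testing $f$ against $g$ from the Kullback–Leibler divergence $D(f,g)$ to at most $D^+(f,g)$. For all compact classes of atomless laws, this ceiling can be approached by all sources simultaneously (Theorem 3). It is an exact counterpart, for general hypotheses, of the term $1/\delta$ in [9]. The compactness assumption of [1] is what makes the ceiling approachable: a compact class has nearly ancillary statistics, and these can serve as a reference for another source.

We then show that the gain is at most a constant multiple of $1/(1-\rho^2)$, where $\rho$ is a maximal correlation (Theorem 4). Theorem 5 identifies the joint laws under which the bound of [1] remains optimal, and Theorem 6 gives the exact worst-case cost of Bernoulli sampling.

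These results start from a max–min formula for the optimal time (Theorems 1 and 2). Formulas of this type go back to Chernoff [11] and Garivier and Kaufmann [12], and very general versions are due to Degenne and Serré [13] and, for one stream, Ramdas [14]. We include a short proof because our model is not dominated and carries a sampling budget. Our contribution is the analysis of this formula in Theorems 3–6.

Sections II and III set up the problem and collect known facts, and Section IV works out an example. Sections V and VI establish the max–min formula. The main results are in Sections VII and VIII, and Section IX lists open questions. Longer proofs are deferred to the appendices.

Throughout, $[M]:=\{1,\dots,M\}$ and $\log^+x:=\max\{\log x,0\}$. For $S\subseteq[M]$, $X_S$ is the subvector of $X$ indexed by $S$, and $F_S$ is the corresponding marginal of a law $F$. The subscript $-i$ stands for $[M]\setminus\{i\}$. The relations $\sim,\gtrsim,\lesssim$ mean that the ratio of the two sides has limit $1$, lower limit at least $1$, and upper limit at most $1$, respectively. We set $0\cdot\infty:=0$.

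## II. Problem formulation

There are $M\ge2$ sources with values in a standard Borel space. After a Borel embedding, we take this space to be $\mathbb S=[0,1]$. Source $i$ has a density $f_i\in\Phi_i:=\Phi_i^0\cup\Phi_i^1$ with respect to a $\sigma$-finite measure $\nu_i$. It is *regular* if $f_i\in\Phi_i^0$ and *anomalous* if $f_i\in\Phi_i^1$. We assume that

1. $\Phi_i^0$ and $\Phi_i^1$ are nonempty, disjoint and compact in $\mathsf L^1(\nu_i)$;
2. the densities in $\Phi_i$ are positive, and $D(f,g)<\infty$ for all $f,g\in\Phi_i$.

Both follow from the separation and regularity conditions of [1].

The vectors $X(n)=(X_1(n),\dots,X_M(n))$, $n\ge1$, are iid with an unknown law $F$. The model $\mathcal P$ consists of *all* laws on $\mathbb S^M$ whose $i$th marginal has a density in $\Phi_i$ for each $i$. It is weakly compact. We write $\boldsymbol f=(f_1,\dots,f_M)$ for the marginal densities of $F$, $A$ for its set of anomalous sources, and $F^\perp$ for the product law with the same marginals.

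A *policy* uses the past observations and external randomization to decide whether to continue and, if so, which set $R(n)\subseteq[M]$ to sample next. It then observes $X_{R(n)}(n)$. It stops at a time $T$ and declares a set $\Delta$ anomalous.

*Error constraints:* For every $F\in\mathcal P$,
$$\mathsf P_F(T<\infty,\ \Delta\setminus A\ne\emptyset)\le\alpha,\qquad \mathsf P_F(T<\infty,\ A\setminus\Delta\ne\emptyset)\le\beta. \tag{1}$$

*Sampling constraints:* Fix $K\in(0,M]$. A *design* is a probability distribution $\xi$ on the subsets of $[M]$. We set $c_i:=\sum_{S\ni i}\xi(S)$ and $s_i:=\xi(\{i\})$. We consider three constraints, each with an associated compact convex set of designs.

- **(a) Average:** $\mathsf E_F\sum_{n\le T}|R(n)|\le K\,\mathsf E_F[T]$ for all $F\in\mathcal P$. This is the constraint of [1], [2]. The set $\Xi^{\rm a}$ consists of the designs with $\sum_ic_i\le K$.
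- **(b) Bernoulli:** After deciding to continue, the policy selects probabilities $c_1,\dots,c_M$ with sum at most $K$, and includes source $i$ by a fresh independent coin with bias $c_i$. The probabilistic rules proposed in [1] are of this form. The set $\Xi^{\rm b}$ is the convex hull of these product designs.
- **(h) Hard:** $K$ is an integer and $|R(n)|\le K$ for all $n$. The set $\Xi^{\rm h}$ consists of the designs supported on sets of size at most $K$.

We omit the superscript in statements that hold for each constraint. If a policy obeys the constraint and $0<\mathsf E_F[T]<\infty$, its *average design*
$$\xi_F(S):=\mathsf E_F\big[\#\{n\le T:R(n)=S\}\big]\big/\mathsf E_F[T]$$
belongs to $\Xi$. Conversely, a policy that draws each $R(n)$ afresh from an adaptively chosen member of $\Xi$ can be implemented within the constraint.

Let $\mathcal J_F(\alpha,\beta,K)$ be the infimum of $\mathsf E_F[T]$ over the policies that satisfy (1) and the sampling constraint. We put $L:=|\log\beta|$ and let $\alpha,\beta\to0$ with $|\log\alpha|\sim rL$, for a fixed $r\in(0,\infty)$.

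## III. Background results

Given $\boldsymbol f$, let $(\Psi_i,w_i):=(\Phi_i^0,r)$ if $i\in A$, and $(\Psi_i,w_i):=(\Phi_i^1,1)$ otherwise. Thus $\Psi_i$ is the class that must be ruled out, and $w_iL$ is the evidence needed to do so. Define
$$I_i:=\min_{g\in\Psi_i}D(f_i,g)\in(0,\infty),\qquad \tau_i:=w_i/I_i .$$
We call a minimizer *least favorable*. For independent sources, the optimal time found in [1] can be written as $L/\underline\Gamma$, where
$$\frac1{\underline\Gamma}:=\max\Big\{\max_i\tau_i,\ \frac1K\sum_i\tau_i\Big\}. \tag{2}$$

By systematic sampling [15], every $c\in[0,1]^M$ is the vector of inclusion probabilities of a random set whose size is $\lfloor\sum_ic_i\rfloor$ or $\lceil\sum_ic_i\rceil$. Hence, under each constraint, the designs realize exactly the vectors $c$ with $\sum_ic_i\le K$, and
$$\underline\Gamma=\max_{\xi\in\Xi}\min_i c_iI_i/w_i. \tag{3}$$

We use the standard properties of relative entropy [16]: the chain rule, data processing, Pinsker's inequality, the Donsker–Varadhan formula, and joint weak lower semicontinuity. We also use Csiszár's inequality [17, Theorem 1]. If $\hat Q_n$ is the empirical measure of $n$ iid draws from $Q'$ on a compact metric space, and $\mathcal C$ is a weakly closed convex set of laws, then
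$$\mathsf P(\hat Q_n\in\mathcal C)\le\exp\Big\{-n\inf_{Q\in\mathcal C}D(Q,Q')\Big\}. \tag{4}$$

## IV. An illustrative example

Let $X_i\in\{0,1\}$ indicate whether a packet is seen on link $i$. A regular link has $\mathsf P(X_i=1)=1/M$. An anomalous link has $\mathsf P(X_i=1)=\theta/M$ for some $\theta\in[1/2,1-\epsilon]$, where $0<\epsilon<1/2$. Suppose that all links are regular. Then $I_i\sim\epsilon^2/(2(M-1))$ as $\epsilon\to0$, so (2) gives a time of order $L/\epsilon^2$.

Suppose also that, unknown to the observer, a single packet is routed to a uniformly chosen link at each instant. That is, $F$ is uniform on the unit vectors $e_1,\dots,e_M$. If link $i$ is anomalous under $G\in\mathcal P$, then $G(e_i)\le(1-\epsilon)/M$ and $G(e_j)\le1/M$ for all $j$, whatever the dependence under $G$. Therefore
$$D(F,G)\ge d:=\frac1M\log\frac1{1-\epsilon}. \tag{5}$$

This is of order $\epsilon$, but it can be collected only by observing all links at once. Indeed, let $G^i$ be obtained from $F$ by moving mass $\epsilon/M$ from $e_i$ to the zero vector. If $i\in S\ne[M]$ and $z:=1-|S|/M\ge1/M$, then $D(F_S,G^i_S)=d-z\log(1+\epsilon/(Mz))$, which decreases in $z$. If $i\notin S$, the divergence is zero. Hence
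$$D(F,G^i)=d,\qquad D(F_S,G^i_S)\le d':=\frac1M\log\frac1{1-\epsilon^2}\quad\text{for all }S\ne[M]. \tag{6}$$

The next two sections justify the conclusion that this suggests. Under the average constraint it is optimal to observe all links during a fraction $K/M$ of the time and none otherwise. The resulting time is $ML/(Kd)$, of order $L/\epsilon$.

## V. Universal asymptotic lower bound

For $F\in\mathcal P$, let $\mathcal G_i$ be the weakly compact set of all $G\in\mathcal P$ whose $i$th marginal density lies in $\Psi_i$. Define
$$D_\xi(F,G):=\sum_S\xi(S)\,D(F_S,G_S),\qquad \gamma_i(F,\xi):=\min_{G\in\mathcal G_i}D_\xi(F,G),$$
$$\Gamma(F):=\sup_{\xi\in\Xi}\ \min_i\ \gamma_i(F,\xi)/w_i .$$
The minimum over $G$ is attained by lower semicontinuity. Data processing gives
$$\gamma_i(F,\xi)\ge c_iI_i. \tag{7}$$
Equality holds for $F=F^\perp$, as one sees by replacing $f_i$ with a least favorable density in the product. Thus $\Gamma(F)\ge\Gamma(F^\perp)=\underline\Gamma>0$.

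**Theorem 1.** *For every $F\in\mathcal P$, $\ \mathcal J_F(\alpha,\beta,K)\gtrsim L/\Gamma(F)$.*

*Proof.* Consider an admissible policy with $\mathsf E_F[T]<\infty$, a source $i$, and $G\in\mathcal G_i$. Let $E_n$ be the event that $T\le n$ and source $i$ receives the label that is correct under $F$. By the chain rule and data processing, applied to the history up to $\min\{T,n\}$,
$$\mathsf E_F[T]\,D_{\xi_F}(F,G)\ge\mathsf P_F(E_n)\log\frac1{\mathsf P_G(E_n)}-\log2 .$$
By (1), $\lim_n\mathsf P_F(E_n)\ge1-\alpha-\beta$, while $\mathsf P_G(E_n)$ is at most $\alpha$ if $i\in A$ and at most $\beta$ otherwise. Hence $\mathsf E_F[T]\,\gamma_i(F,\xi_F)\ge(1-o(1))w_iL$ for every $i$, uniformly over policies. The claim follows because $\xi_F\in\Xi$. ∎

## VI. A family of policies

The policy below repeatedly guesses the joint law and then checks the guess on fresh data. It combines the two-stage idea of Kiefer and Sacks [18] with a test based on weak neighborhoods, in the spirit of Zeitouni and Gutman [19].

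### A. Description

Let $Q_{\xi,F}$ be the law of $(S,X_S)$ when $S\sim\xi$ and $X\sim F$ are independent. It is defined on the compact disjoint union of the cubes $\mathbb S^S$, and $D(Q_{\xi,F},Q_{\xi,G})=D_\xi(F,G)$.

Enumerate as $\varphi_1,\varphi_2,\dots$ the functions that equal a monomial on one cube and vanish on the others. The norm $\|\mu\|:=\sum_k2^{-k}|\int\varphi_k\,d\mu|$ metrizes weak convergence of probability measures. For $\eta>0$, let
$$\Gamma_\eta(F,\xi):=\min_i\frac1{w_i}\inf\big\{D(Q,Q_{\xi,G}):\ G\in\mathcal G_i,\ \|Q-Q_{\xi,F}\|\le\eta\big\},$$
where $w_i$ and $\mathcal G_i$ are those of $F$, and let $\Gamma_\eta(F):=\sup_{\xi\in\Xi}\Gamma_\eta(F,\xi)$. This is at most $\Gamma(F)$, which is finite by Theorem 3(i) below.

By convexity, $\Xi$ contains a design $\xi^0$ whose support contains that of every other member. Set
$$m:=\lceil\sqrt L\,\rceil,\qquad\eta:=m^{-1/4},\qquad L':=\max\{\log(2/\beta),\ r^{-1}\log(2/\alpha)\}.$$
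Choose a finite set $\mathcal N\subset\mathcal P$ such that every $Q_{\xi^0,F}$, $F\in\mathcal P$, is within $m^{-1/2}$ of some $Q_{\xi^0,F'}$, $F'\in\mathcal N$. For each $F'\in\mathcal N$, fix $\xi(F')\in\Xi$ with $\Gamma_\eta(F',\xi(F'))\ge(1-\eta)\Gamma_\eta(F')$. A round consists of three steps.

1. Sample from $\xi^0$ for $m$ instants. Choose $\hat F\in\mathcal N$ so that $Q_{\xi^0,\hat F}$ is closest to the empirical measure, and put $\hat\xi:=\xi(\hat F)$.
2. Sample from $\hat\xi$ for $n:=m+\lceil L'/\Gamma_\eta(\hat F,\hat\xi)\rceil$ instants. Let $\hat Q$ be the empirical measure of these new observations.
3. If $\|\hat Q-Q_{\hat\xi,\hat F}\|\le\eta$, stop and declare the anomalous set of $\hat F$. Otherwise, discard the data and start a new round.

### B. Asymptotic optimality

**Theorem 2.** *For all sufficiently small $\alpha,\beta$, this policy is well defined and satisfies (1) and the sampling constraint. For every $F\in\mathcal P$,*
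$$\mathsf E_F[T]\sim\mathcal J_F(\alpha,\beta,K)\sim L/\Gamma(F).$$

*Proof.* Inequality (4) controls the errors, and lower semicontinuity shows that estimating $F$ costs nothing to first order. See Appendix A for the details. ∎

## VII. The gain from dependence

By Theorem 2, the ratio $\Gamma(F)/\underline\Gamma$ is the factor by which the optimal time under $F$ improves on the optimal time for independent sources. Our upper bounds on this ratio use alternatives that change one marginal and leave the joint law of all other sources intact.

**Lemma 1.** *Let $F\in\mathcal P$, $g\in\Psi_i$ and $\lambda:=g(X_i)/f_i(X_i)$. Suppose that $k=k(X)>0$ satisfies*
$$\mathsf E_F[k\mid X_i]\le\lambda,\qquad\mathsf E_F[k\mid X_{-i}]\le1. \tag{8}$$
*Then, for every design $\xi$,*
$$\gamma_i(F,\xi)\le s_iD(f_i,g)+(c_i-s_i)\,\mathsf E_F[-\log k]\le c_i\,\mathsf E_F[-\log k].$$

*Proof.* Let $\mu:=kF$. By (8), $a:=g\nu_i-\mu_i$ and $b:=F_{-i}-\mu_{-i}$ are nonnegative measures, each of mass $t:=1-\mu(\mathbb S^M)$. Put $G:=\mu+(a\otimes b)/t$, or $G:=\mu$ if $t=0$. Then $G_i=g\nu_i$ and $G_{-i}=F_{-i}$, so $G\in\mathcal G_i$.

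Since $G\ge kF$, we have $D(F,G)\le\mathsf E_F[-\log k]$. Finally, $D(F_S,G_S)$ is zero if $i\notin S$, equals $D(f_i,g)$ if $S=\{i\}$, and never exceeds $D(F,G)$. ∎

### A. The range of the optimal time

Let $I_i^+:=\inf_{g\in\Psi_i}D^+(f_i,g)$, $\ \tau_i^+:=w_i/I_i^+$, and
$$\overline\gamma_i(\xi):=\inf_{g\in\Psi_i}\big\{s_iD(f_i,g)+(c_i-s_i)D^+(f_i,g)\big\},\qquad\overline\Gamma:=\sup_{\xi\in\Xi}\min_i\overline\gamma_i(\xi)/w_i.$$
These quantities depend only on the marginals. They are finite, because $D^+(f,g)-D(f,g)=\int f\log^+(g/f)\le\int(g-f)^+$, so that Pinsker's inequality gives the familiar bound
$$D(f,g)\le D^+(f,g)\le D(f,g)+\sqrt{D(f,g)/2}. \tag{9}$$

**Theorem 3.** *Fix the marginal densities $\boldsymbol f$.*

*(i) Every $F$ with these marginals satisfies $\underline\Gamma\le\Gamma(F)\le\overline\Gamma$.*

*(ii) Suppose that the measures $\nu_i$ are atomless. Then every number in $[\underline\Gamma,\overline\Gamma)$ equals $\Gamma(F)$ for some $F$ with these marginals whose density with respect to $F^\perp$ is bounded away from zero and infinity.*

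*(iii) If $K\ge2$, then under the average and the hard constraints,*
$$\frac1{\overline\Gamma}=\max\Big\{\max_i\tau_i^+,\ \frac1K\sum_i\tau_i^+\Big\}.$$

*Proof.* (i) The lower bound follows from (3) and (7). For the upper bound, apply Lemma 1 with $k=\min\{1,\lambda\}$, for which $\mathsf E_F[-\log k]=D^+(f_i,g)$.

(ii) We construct joint laws under which each source carries, in its less significant digits, the leading digit of every other source. By compactness, these later digits are nearly uniform under every density in the class. An alternative that changes the law of a leading digit must therefore often make it disagree with its copy. The complete argument is in Appendix B.

(iii) By (9), $\overline\gamma_i(\xi)\le c_iI_i^+$, with equality when $s_i=0$. The maximum of $\min_ic_i/\tau_i^+$ is attained at a vector with $\sum_ic_i=K$. Systematic sampling realizes this vector with sets of size at least $\lfloor K\rfloor\ge2$. ∎

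The alternative used in part (i) is the classical maximal coupling: it keeps $X_i$ with probability $\min\{1,\lambda\}$ and redraws it otherwise. Passing one coordinate through a noisy channel cannot increase the mutual information or the maximal correlation between sources. Prior upper bounds on these quantities therefore do not lift the ceiling.

Part (ii) requires some restriction on the classes. If the marginals of the other sources were unrestricted, $\lambda F$ would be an admissible alternative, and $\gamma_i$ could never exceed $I_i$.

*Gaussian shifts.* Let $\Phi_i^0=\{N(0,1)\}$ and $\Phi_i^1=\{N(\theta,1):\epsilon\le\theta\le1\}$, and let all sources be regular. With $Z$ standard normal,
$$I_i=\epsilon^2/2,\qquad I_i^+=\mathsf E\big[(\epsilon^2/2-\epsilon Z)^+\big]\sim\epsilon/\sqrt{2\pi}\quad(\epsilon\to0).$$
For $\epsilon=0.1$ and $K\ge2$, the largest gain is thus about $8.5$.

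When $M=K=2$, this gain is attained by $X_2=-X_1$. Indeed, let $G$ have means $\theta_1\ge\epsilon$ and $\theta_2\ge0$. The part of $G$ on the line $x_2=-x_1$ is dominated by both marginals, so
$$D(F,G)\ge\mathsf E\max\{\theta_1^2/2-\theta_1Z,\ \theta_2^2/2+\theta_2Z\}.$$
The second entry is nonnegative whenever the first is negative, so this is at least $I_1^+$. The same holds for source 2 by symmetry. If the noise were *known* to be antithetic, a single observation would reveal $\theta_1+\theta_2$. The ceiling is thus the price of validity under arbitrary dependence.

### B. A bound through the maximal correlation

Let $\rho$ be the supremum of the correlations under $F$ between a square-integrable function of $X_i$ and a square-integrable function of $X_{-i}$, taken over all such functions and all $i$.

**Theorem 4.** *For every $F\in\mathcal P$,*
$$\frac{\Gamma(F)}{\underline\Gamma}\le1+\min\Big\{\frac{9}{2(1-\rho^2)},\ \frac1{\sqrt{2\min_iI_i}}\Big\}.$$

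*Proof.* The second bound follows from $\gamma_i(F,\xi)\le c_iI_i^+$, (9) and (3). The first is obtained in Appendix C from a different choice of $k$ in Lemma 1. ∎

Neither order can be improved. The Gaussian example shows this for the second term.

For the first term, take $M=K=2$ in Section IV and replace $F$ by $\rho F+(1-\rho)F^\perp$, which has maximal correlation $\rho<1$. Under this law, $W:=(2X_1-1)+\rho(2X_2-1)$ has mean $0$ and variance $1-\rho^2$. Under every $G\in\mathcal G_1$, its mean is at most $-\epsilon$. The Donsker–Varadhan formula, applied to $\log(1+tW)$ with $t=\epsilon/(1-\rho^2)$, gives under full sampling
$$\gamma_1\ge t\epsilon-\tfrac12t^2(1-\rho^2)-O(\epsilon^3)=\frac{\epsilon^2}{2(1-\rho^2)}-O(\epsilon^3),$$
and likewise for $\gamma_2$. Since $I_i\sim\epsilon^2/2$, the gain is at least $1/(1-\rho^2)-o(1)$ as $\epsilon\to0$.

### C. When there is no gain

The criterion depends on which term of (2) dominates. Call source $i$ *hardest* if $\tau_i=\max_j\tau_j$. Call $\lambda=g(X_i)/f_i(X_i)$ a *least favorable ratio* of source $i$ if $g\in\Psi_i$ is least favorable.

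**Theorem 5.** *Consider the average or the Bernoulli constraint.*

*(i) Suppose that $K\max_i\tau_i<\sum_i\tau_i$. Then $\Gamma(F)=\underline\Gamma$ if and only if every source $i$ has a least favorable ratio $\lambda$ with $\mathsf E_F[\lambda\mid X_{-i}]=1$ almost surely.*

*(ii) Suppose that $K\max_i\tau_i>\sum_i\tau_i$, or that $K=M$. Then $\Gamma(F)=\underline\Gamma$ if and only if some hardest source has a least favorable ratio $\lambda$ with $\lambda F\in\mathcal P$.*

*Proof.* We first note that
$$G\in\mathcal G_i,\ \ D(F,G)=I_i\quad\Longrightarrow\quad G=\lambda F\ \text{ for a least favorable ratio }\lambda\text{ of source }i. \tag{10}$$
Indeed, by the chain rule, the marginal density $g$ of $G$ is least favorable, and the conditional laws of $X_{-i}$ given $X_i$ under $F$ and $G$ agree $f_i$-almost everywhere. By positivity, they also agree $g$-almost everywhere. Put $c_i^*:=\underline\Gamma\tau_i$.

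(i) If the condition holds, Lemma 1 with $k=\lambda$ gives $\gamma_i(F,\xi)\le c_iI_i$ for all $i$ and $\xi$. Hence $\Gamma(F)=\underline\Gamma$.

Suppose that it fails for source $i$. Here all $c_j^*$ lie in $(0,1)$ and sum to $K$, so the product design $\xi^*$ with these probabilities charges every set. If $D_{\xi^*}(F,G)=c_i^*I_i$ for some $G\in\mathcal G_i$, then every inequality behind (7) is an equality. In particular, $D(F,G)=I_i$ and $G_{-i}=F_{-i}$. By (10), $G=\lambda F$ with $\mathsf E_F[\lambda\mid X_{-i}]=1$, a contradiction. Thus $\gamma_i(F,\xi^*)>c_i^*I_i$.

Let $\xi^\delta$ be the product design with $c_i=c_i^*-(M-1)\delta$ and $c_j=c_j^*+\delta$ for $j\ne i$. Since $\xi^\delta\ge(1-o(1))\xi^*$ as $\delta\to0$, we still have $\gamma_i(F,\xi^\delta)>c_i^*I_i$ for small $\delta>0$. By (7), $\gamma_j(F,\xi^\delta)>c_j^*I_j$ for $j\ne i$. Hence $\Gamma(F)>\underline\Gamma$.

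(ii) Here $\underline\Gamma=I_i/w_i$ for every hardest source $i$. If the condition holds for such a source, then $\gamma_i(F,\xi)\le D(F,\lambda F)=I_i$ for every $\xi$, so $\Gamma(F)=\underline\Gamma$.

Otherwise, choose a product design $\xi$ within the budget that has $c_j=1$ for the hardest sources and $c_j>c_j^*$ for the others. It charges $[M]$. For a hardest source, the equality $\gamma_i(F,\xi)=I_i$ would force $D(F,G)=I_i$ at a minimizer $G$, which (10) excludes. For the other sources, (7) gives $\gamma_j(F,\xi)>c_j^*I_j$. Hence $\Gamma(F)>\underline\Gamma$. ∎

For binary sources, and for jointly Gaussian sources with location hypotheses, the condition in (i) says that each $X_i$ is independent of $X_{-i}$. In these models, when the budget binds, *every* departure from independence makes the time in (2) suboptimal.

The budget itself can also make dependence useful. Consider three fair bits with even sum and identical hypotheses. They are pairwise independent, so by (ii) there is no gain when $K=3$. By (i), there is a strict gain for every $K<3$.

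## VIII. The cost of restricted sampling rules

For independent sources, the three sampling constraints give the same first-order time, by (3). Under dependence they do not.

**Theorem 6.** *Fix $M\ge2$ and $K\in(0,M]$. Taking suprema over all classes that satisfy the assumptions of Section II and all $F\in\mathcal P$,*
$$\sup\frac{\Gamma^{\rm a}(F)}{\Gamma^{\rm b}(F)}=\Big(\frac MK\Big)^{M-1},\qquad\text{and, for integer }K<M,\qquad\sup\frac{\Gamma^{\rm a}(F)}{\Gamma^{\rm h}(F)}=\infty .$$

*Proof.* Let $p:=K/M$, let $\pi$ be the product design with all inclusion probabilities equal to $p$, and let $\xi\in\Xi^{\rm a}$. Consider a nonempty family $\mathcal U$ of subsets of $[M]$ that is closed under taking supersets. If $\mathcal U=\{[M]\}$, then $\pi(\mathcal U)=p^M$ and $\xi(\mathcal U)\le p$. Otherwise $\mathcal U$ contains a set of size $M-1$ together with $[M]$, so $\pi(\mathcal U)\ge p^{M-1}$. In both cases,
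$$\pi(\mathcal U)\ge p^{M-1}\xi(\mathcal U).$$
By data processing, $\mathcal U_t:=\{S:D(F_S,G_S)>t\}$ is closed under supersets. Integrating over $t\ge0$ gives $D_\pi(F,G)\ge p^{M-1}D_\xi(F,G)$ for all $G$. Hence $\Gamma^{\rm b}(F)\ge p^{M-1}\Gamma^{\rm a}(F)$.

For sharpness, take the example of Section IV. By (5) and (6),
$$\xi([M])\,d\le\gamma_i(F,\xi)\le\xi([M])\,d+d'.$$
The largest value of $\xi([M])$ is $p$ on $\Xi^{\rm a}$. It is $p^M$ on $\Xi^{\rm b}$, by the inequality of arithmetic and geometric means, and it is $0$ on $\Xi^{\rm h}$ when $K<M$. Since $d'/d\to0$ as $\epsilon\to0$, both claims follow. ∎

For $M=10$ and $K=5$, the values used in the simulations of [1], the worst-case factor is $512$. The design $\pi$ is the agnostic rule that serves as the baseline there. The proof shows that no adaptive choice of Bernoulli probabilities has a better worst-case guarantee.

## IX. Conclusion

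Unknown dependence among the sources never increases the first-order time for anomaly identification, and it can reduce that time by an unbounded factor. The limit of this reduction depends on the marginals alone, through the positive part of the log-likelihood ratio. Attaining the optimal time may require coordinating which sources are read together, a choice that is irrelevant to first order under independence.

The policy of Section VI is meant to establish attainability, and an efficient version with good finite-sample behavior remains to be found. We have not determined the best constant in Theorem 4, or the criterion of Theorem 5 at the boundary $K\max_i\tau_i=\sum_i\tau_i$ with $K<M$. For discrete sources the ceiling of Theorem 3 remains valid, but we do not have a general formula for the largest gain.

## Appendix A

*Proof of Theorem 2.*

**Step 1: semicontinuity.** We claim that if $F^k,F\in\mathcal P$, $Q_{\xi^0,F^k}\to Q_{\xi^0,F}$ and $\eta_k\to0$, then
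$$\liminf_k\Gamma_{\eta_k}(F^k)\ge\Gamma(F). \tag{11}$$
The design $\xi^0$ samples every source with positive probability, so the marginals of $F^k$ converge weakly to those of $F$. The classes $\Phi_i^0,\Phi_i^1$ are disjoint and weakly closed. Hence $F^k$ eventually has the same $A$, $w_i$ and $\mathcal G_i$ as $F$.

Let $1/\kappa$ be the smallest positive value of $\xi^0$. By the definition of the norm,
$$\|Q_{\xi,F'}-Q_{\xi,F}\|\le\kappa\,\|Q_{\xi^0,F'}-Q_{\xi^0,F}\|,\qquad\xi\in\Xi,\ F'\in\mathcal P. \tag{12}$$
Fix $\xi$ and $i$. Take any $G^k\in\mathcal G_i$ and any $Q^k$ within $\eta_k$ of $Q_{\xi,F^k}$. By (12), $Q^k\to Q_{\xi,F}$. Every subsequence of $(G^k)$ has a further subsequence that converges in $\mathcal G_i$. Lower semicontinuity therefore gives $\liminf_kD(Q^k,Q_{\xi,G^k})\ge\gamma_i(F,\xi)$, which proves (11).

Since $\mathcal P$ is compact and $\Gamma>0$, (11) also yields $\gamma_0>0$ such that $\Gamma_\eta(F')\ge\gamma_0$ for all $F'\in\mathcal P$ and all small $\eta$. The policy is thus well defined for large $L$, and the length of a round is bounded by a constant multiple of $L$. All its designs lie in $\Xi$, so the sampling constraint holds.

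**Step 2: a round is rarely repeated.** The functions $\varphi_k$ take values in $[0,1]$. The empirical measure of $n$ iid draws is therefore at expected distance at most $n^{-1/2}$ from their law. By the choice of $\hat F$ and the triangle inequality,
$$\mathsf E_F\|Q_{\xi^0,\hat F}-Q_{\xi^0,F}\|\le3m^{-1/2}. \tag{13}$$
Conditioning on the first step of the round, and using $n\ge m$ and (12), we obtain $\mathsf E_F\|\hat Q-Q_{\hat\xi,\hat F}\|\le(1+3\kappa)m^{-1/2}$. By Markov's inequality, a round fails to stop with probability at most $(1+3\kappa)m^{-1/4}$. The rounds are iid, so their expected number tends to $1$ uniformly over $\mathcal P$. In particular, it is at most $2$ for large $L$.

**Step 3: error probabilities.** Let $G\in\mathcal P$ be the true law, and condition on the first step of a round. Suppose that declaring the anomalous set of $\hat F$ would be a false alarm at source $i$. Then $G\in\mathcal G_i$ and $w_i=r$, both computed for $\hat F$. The acceptance region is a closed convex ball. By (4), the round stops with probability at most
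$$\exp\{-nr\,\Gamma_\eta(\hat F,\hat\xi)\}\le e^{-rL'}\le\alpha/2.$$
Summing over the rounds, the false alarm probability is at most $\alpha/2$ times their expected number, hence at most $\alpha$. Missed detections are handled in the same way, with $w_i=1$.

**Step 4: expected time.** By (11) and (13), $\mathsf P_F(\Gamma_\eta(\hat F)\ge\gamma)\to1$ for every $\gamma<\Gamma(F)$. Moreover, $m=o(L)$, $L'\sim L$, and a round has length $O(L)$. The expected length of a round is therefore $\lesssim L/\Gamma(F)$. Wald's identity and Step 2 give $\mathsf E_F[T]\lesssim L/\Gamma(F)$, and Theorem 1 completes the proof. ∎

## Appendix B

The construction below is a relative of the approximation of independence by complete dependence due to Kimeldorf and Sampson [20].

*Proof of Theorem 3(ii).*

**Step 1: construction.** Let $u_j$ be the distribution function of $f_j\nu_j$, and let $U_j:=u_j(X_j)$. Since the law is atomless, $U_j$ is uniform on $[0,1]$ under $f_j$, and $X_j$ is almost surely a function of $U_j$. Under $g\in\Phi_j$, the variable $U_j$ has a Lebesgue density $\ell$ with $\ell(U_j)=g(X_j)/f_j(X_j)$. The map $g\mapsto\ell$ is an $\mathsf L^1$ isometry, and
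$$D^+(f_j,g)=-\int_0^1\log\min\{\ell,1\}. \tag{14}$$

For an integer $q\ge2$, let $W_j$ be the string of the first $M$ base-$q$ digits of $U_j$. Let $F^q$ be the law $F^\perp$ conditioned on the event that, for every $j$, $W_j$ is the cyclic shift of $W_1$ by $j-1$ places.

Given any single $X_j$, this event has probability $q^{-M(M-1)}$. Hence $F^q$ has marginals $\boldsymbol f$ and a bounded density with respect to $F^\perp$. For $i\ne j$, the leading digit of $U_i$ reappears under $F^q$ at a fixed, non-leading position of $W_j$.

**Step 2: information in a pair.** Let $G^q\in\mathcal P$ have marginal densities $g_j^q\to g_j$ in $\mathsf L^1$ for all $j$, along some sequence $q\to\infty$. We claim that, for $i\ne j$,
$$\liminf_qD\big(F^q_{\{i,j\}},G^q_{\{i,j\}}\big)\ge D^+(f_i,g_i). \tag{15}$$

Let $Y$ be the leading digit of $U_i$, and let $Y'$ be the digit of $U_j$ at the position of its copy. Define step functions on $[0,1)$ by
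$$a^q(u):=q\,G^q(Y=\lfloor qu\rfloor),\qquad b^q(u):=q\,G^q(Y'=\lfloor qu\rfloor).$$
Under $F^q$, the pair $(Y,Y')$ is uniform on the diagonal. By data processing,
$$D\big(F^q_{\{i,j\}},G^q_{\{i,j\}}\big)\ge\frac1q\sum_{y=0}^{q-1}\log\frac{1/q}{G^q(Y=Y'=y)}\ge-\int_0^1\log\min\{a^q,b^q\}. \tag{16}$$

Let $\ell_j^q$ and $\ell_j$ be the densities of $U_j$ under $g_j^q$ and $g_j$. Let $\mathcal A_q$ denote averaging over the intervals $[y/q,(y+1)/q)$. It is an $\mathsf L^1$ contraction, and $\mathcal A_q\ell\to\ell$ for every $\ell\in\mathsf L^1[0,1]$. Hence $a^q=\mathcal A_q\ell_i^q\to\ell_i$ in $\mathsf L^1$.

Under the density $\mathcal A_q\ell_j$, every non-leading digit is exactly uniform. Total variation cannot increase under a mapping, so
$$\|b^q-1\|_1\le\|\ell_j^q-\mathcal A_q\ell_j\|_1\to0.$$
Thus $z^q:=\min\{a^q,b^q\}\to\min\{\ell_i,1\}$ in $\mathsf L^1$. Fatou's lemma, applied to the nonnegative functions $z^q-1-\log z^q$, together with (14) and (16), proves (15).

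**Step 3: the ceiling is approached.** Fix $\xi$ and $i$, and let $G^q$ attain $\gamma_i(F^q,\xi)$. Pass to a subsequence that realizes $\liminf_q\gamma_i(F^q,\xi)$. By compactness, pass to a further one along which all marginal densities of $G^q$ converge in $\mathsf L^1$. The $i$th limit $g_i$ lies in $\Psi_i$.

If $i\in S$ and $|S|\ge2$, data processing and (15) give $\liminf_qD(F^q_S,G^q_S)\ge D^+(f_i,g_i)$. If $S=\{i\}$, lower semicontinuity gives the lower bound $D(f_i,g_i)$. Therefore
$$\liminf_q\gamma_i(F^q,\xi)\ge\overline\gamma_i(\xi)$$
for all $i$ and $\xi$. With part (i), this shows that $\Gamma(F^q)\to\overline\Gamma$.

**Step 4: intermediate values.** Suppose that $F$ and $F'$ have marginals $\boldsymbol f$ and that $F\ge\theta F'$ for some $\theta\in(0,1)$. Write $F=\theta F'+(1-\theta)F''$. For all $S$ and $G$,
$$\theta D(F'_S,G_S)+(1-\theta)D(F''_S,G_S)\le D(F_S,G_S)+H(\theta),$$
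where $H$ is the binary entropy. Indeed, the left side equals $D(F_S,G_S)$ plus the mutual information between $X_S$ and the mixture label. Consequently,
$$\Gamma(F)\ge\theta\,\Gamma(F')-H(\theta)/\min\{r,1\}. \tag{17}$$

Given $v\in[\underline\Gamma,\overline\Gamma)$, choose $q$ with $\Gamma(F^q)>v$, and put $F(t):=(1-t)F^\perp+tF^q$. For $t<1$, the density of $F(t)$ with respect to $F^\perp$ is bounded and at least $1-t$, and it depends continuously on $t$ in the supremum norm. Applying (17) in both directions shows that $t\mapsto\Gamma(F(t))$ is continuous on $[0,1)$.

This function equals $\underline\Gamma$ at $t=0$. Since $F(t)\ge tF^q$, (17) shows that it exceeds $v$ for $t$ close to $1$. It therefore takes the value $v$ at some $t<1$. ∎

## Appendix C

We first solve the linearized marginal constraints, as in estimation with known marginals [10]. We then correct the solution so that (8) holds exactly.

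*Proof of the first bound in Theorem 4.* Assume $\rho<1$. Fix $i$ and a least favorable $g\in\Psi_i$, with ratio $\lambda$. All expectations are under $F$. Write $\mathsf E_i$ and $\mathsf E_{-i}$ for conditional expectation given $X_i$ and $X_{-i}$.

Let $h:=2(\sqrt\lambda-1)$. Then $\mathsf Eh\le0$ by Jensen's inequality, and
$$\mathsf Eh^2=4\int(\sqrt g-\sqrt{f_i})^2\,d\nu_i\le4I_i .$$

Consider the Hilbert space of centered square-integrable functions of $X_i$. On this space, $u\mapsto u-\mathsf E_i\mathsf E_{-i}u$ is self-adjoint, with quadratic form $\mathsf Eu^2-\mathsf E(\mathsf E_{-i}u)^2\ge(1-\rho^2)\mathsf Eu^2$. Its inverse therefore exists and has norm at most $1/(1-\rho^2)$. Let $u$ solve $u-\mathsf E_i\mathsf E_{-i}u=h-\mathsf Eh$, and put $\psi:=\mathsf Eh+u-\mathsf E_{-i}u$. Then
$$\mathsf E_i\psi=h,\qquad\mathsf E_{-i}\psi=\mathsf Eh\le0,\qquad\mathsf E\psi^2=(\mathsf Eh)^2+\mathsf E[u(h-\mathsf Eh)]\le\frac{4I_i}{1-\rho^2}. \tag{18}$$

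Define
$$k_0:=1+\psi+\tfrac12\psi^2\ge\tfrac12,\qquad a:=\mathsf E_ik_0,\qquad b:=1+\tfrac12\mathsf E_{-i}\psi^2,\qquad k:=\frac{k_0\lambda}{ab}.$$
By Jensen's inequality, $a\ge1+h+h^2/2\ge(1+h/2)^2=\lambda$. Also $b\ge1$, and $\mathsf E_{-i}k_0\le b$ by (18). Hence
$$\mathsf E_ik\le\frac\lambda a\,\mathsf E_ik_0=\lambda,\qquad\mathsf E_{-i}k\le\frac{\mathsf E_{-i}k_0}{b}\le1,$$
which is (8).

For all real $t$ we have $\log(1+t+t^2/2)\ge t-t^2/8$. Indeed, the difference of the two sides vanishes at $0$, and its derivative
$$\frac t4\cdot\frac{1-t+t^2/2}{1+t+t^2/2}$$
has the sign of $t$. Combining this with $\log x\le x-1$ and (18),
$$\begin{aligned}
\mathsf E[-\log k]&=I_i+\mathsf E\log a+\mathsf E\log b-\mathsf E\log k_0\\
&\le I_i+\big(\mathsf E\psi+\tfrac12\mathsf E\psi^2\big)+\tfrac12\mathsf E\psi^2-\big(\mathsf E\psi-\tfrac18\mathsf E\psi^2\big)\\
&=I_i+\tfrac98\,\mathsf E\psi^2\le\Big(1+\frac9{2(1-\rho^2)}\Big)I_i .
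\end{aligned}$$
By Lemma 1, $\gamma_i(F,\xi)$ is at most $c_i$ times the right side, for every $i$ and every design. The claim follows from (3). ∎
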